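# Social Learning Across Generations: Imitation and the Role of Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a small society in which one novice at a time learns from $N$ experienced individuals and then replaces the oldest of them. Individuals have no memory, see one other person per round, and stop switching once they are experienced. The environment is unknown, but newcomers start with a best action with probability bounded away from zero. Rules may depend on the date. They must be improving: no novice may lose in expectation in any round of any environment. If each novice makes a fixed number $m\ge 2$ of observations, the smallest attainable worst-case loss of the $t$-th individual is of order $(\log t)^{-(N-1)}$. So one role model is not enough to learn the best action, two are, and each further one gains a factor $\log t$. If apprenticeships may grow longer, one role model suffices, and each generation can be made at least as good as the last in every environment. We also quantify the value of innovation.

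## 1 Introduction

Culture is said to work like a ratchet, with each generation starting where the previous one stopped (Tomasello, 1999). How much can be accumulated is thought to depend on the size of the population and on the number of role models (Henrich, 2004; Enquist et al., 2010; Muthukrishna et al., 2014). Models of this relationship typically take the way people learn as given. We ask what the best rules can achieve when individuals know nothing about their environment and cannot be asked to act against their own interest.

Our starting point is Schlag (2011), who studies an infinite population of novices and experienced. He calls a rule *improving* if it never lowers the expected payoff of those who use it, whatever the environment. He finds that novices should imitate and that the experienced should disregard novices. He closes by noting that his method cannot measure the importance of innovation, as this would require behavior that depends on time.

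In a small society his findings pose a dilemma. Imitation only passes on actions that are already in use, and the best action can disappear by chance. Only newcomers can bring it back. Yet the action of a newcomer is typically worse than the established one, and a few noisy payoffs say little about whether it is an exception. Can such a society learn the best action at all? If so, how fast, and what is one more member worth?

We answer these questions for a society with $N$ experienced individuals and one novice at a time. Nobody has memory, nothing is communicated apart from actions and payoffs, and the experienced never switch. The novice samples one experienced individual per round. His rule may depend on the date, and it must be improving. We measure the expected payoff that the $t$-th individual forgoes once he is experienced. This loss is maximized over the environments in which a newcomer starts with a best action with at least some fixed probability.

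Our main result is that, with a fixed number $m\geq2$ of observations per novice, the smallest maximal loss is of order
$$(\log t)^{-(N-1)} .$$
With one role model the loss never vanishes. With two, the society learns the best action although no novice observes more than twice. Each further role model divides the loss by a factor of order $\log t$. The rule that attains this rate is built from unconditional imitation, the Proportional Imitation Rule of Schlag (1998), and rare innovation. The lower bound covers all improving rules. Our bounds also apply when $N$ grows. They show that a population of order $\log t$ is necessary and sufficient for the loss to be as small as a negative power of $t$.

There are two further results. First, longer apprenticeships can replace the second role model. A chain of one master and one apprentice can then learn at rate $1/\log t$, which is optimal, with each individual ending at least as experienced as his master in every environment. Second, we put a value on innovation. For $N\ge2$, suppose that about $I$ of the first $t$ novices hold on to their own action, where $(\log\log t)^3\le I\le t$. Then the optimal loss is of order $1/(\log I\cdot(\log t)^{N-2})$.

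The closest earlier work is on testing with finite memory. Cover (1969) showed that time-dependent rules which wait for ever longer runs can distinguish two known distributions, and our tests of innovations use this idea. Drakopoulos et al. (2013) consider agents who see a bounded signal and the decisions of $K$ predecessors. For two known signal distributions, they show that learning in probability can be arranged if and only if $K\ge2$, and that it fails in Bayesian equilibrium. Our threshold of two role models mirrors theirs. Here, however, the environment is unknown, each rule has to be improving, and we find the rate.

Brody and Verbin (2010) and Steinberger (2013) show that the smallest bias of a coin that a device with $w$ states can detect in $t$ tosses is of order $(\log t)^{-(w-2)}$. From them we borrow nested run tests and the idea of fixing most tosses in order to eliminate a state. The amplification behind such tests goes back to Moore and Shannon (1956). A society has $2^N$ states even with two actions, so counting states would suggest an exponent that is exponential in $N$. We obtain $N-1$ because improving rules force actions to descend along a genealogy, which resembles the ancestral selection graph of Krone and Neuhauser (1997). For memoryless imitation in large populations without turnover, see Lazarsfeld and Alistarh (2023).

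Section 2 presents the model. Section 3 treats a single role model and Section 4 several. Section 5 shows that the rates cannot be improved, Section 6 deals with innovation, and Section 7 concludes. The appendix contains the combinatorial part of the lower bound.

## 2 The Model

There are finitely many actions, at least two. Action $i$ yields a random payoff in $[0,1]$ with distribution $P_i$ and mean $a_i$. Payoffs are drawn independently across individuals and rounds. Each individual enters with an action drawn independently from a distribution $z$. An *environment* consists of $(P_i)_i$ and $z$. Let $a^*=\max_i a_i$, and let $z_*$ be the probability that $z$ puts on the actions with mean $a^*$.

The society starts with $N$ founders, numbered $1-N,\dots,0$. Individuals $t=1,2,\dots$ then enter one after the other. Individual $t$ is a *novice* for $m_t$ rounds, which we call his apprenticeship. During this time, individuals $t-N,\dots,t-1$ are the *experienced*. Afterwards $t$ joins the experienced and $t-N$ leaves. Following the recommendation of Schlag (2011), the experienced never change their action.

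In each round the novice receives a payoff $u$ from his current action $i$. He also sees the action $j$ and the current payoff $v$ of one experienced individual. A *rule* specifies the lengths $m_t$ and, for each round of each apprenticeship, two things:

- a distribution on the $N$ experienced, from which the observed individual is drawn independently of all else;
- a distribution of the novice's next action, as a function of $(i,u,j,v)$.

Thus a rule may depend on the date, but the novice remembers only his current action.

A rule is *improving* if, in every environment, the expected payoff of the action of each novice weakly increases with each round of his apprenticeship.

The *loss* $\ell_t$ is $a^*$ minus the expected payoff of the action with which individual $t$ ends his apprenticeship. We fix $\eta\in(0,1/2]$. The *maximal loss* is the supremum of $\ell_t$ over the environments with $z_*\ge\eta$. None of the rules we construct depends on $\eta$ or on the number of actions. Throughout, $\log$ is taken to base 2.

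Two kinds of behavior will recur. Under *Always Imitate* the novice adopts the observed action. Under the *Proportional Imitation Rule* (PIR) he adopts it with probability $\max\{v-u,0\}$. Under PIR, the probability of switching from $i$ on seeing $j$ exceeds that of switching from $j$ on seeing $i$ by $a_j-a_i$.

As in Schlag (2011), a distribution $y'$ of actions is *at least as experienced* as $y$ if $y'_jy_i\ge y'_iy_j$ whenever $a_j\ge a_i$. This implies that $y'$ has a weakly higher expected payoff.

## 3 A Single Role Model

We begin with $N=1$ and call the experienced individual the master. In each round, let the novice keep his action with probability $(1+u)/3$ and imitate the master otherwise. History is divided into stages $s=1,2,\dots$. Stage $s$ consists of $9^s$ novices, each with an apprenticeship of $s$ rounds. So a newcomer's action displaces the master's only if it survives $s$ rounds.

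Let
$$w_i=\frac{1+a_i}{3},\qquad Z_r=\sum_i z_iw_i^r,\qquad \pi^r_i=\frac{z_iw_i^r}{Z_r}.$$
Here $Z_r\geq3^{-r}$ is the probability of not imitating for $r$ rounds, and $\pi^r$ is the distribution of actions conditional on this event. Let $\mu_r$ and $V_r$ be the mean and variance of $a_i$ under $\pi^r$. Since $w_i\in[1/3,2/3]$, we have $2^{-r}z_i\le\pi_i^r\le2^rz_i$. Hence
$$2^{-r}V_0\le V_r\le2^rV_0,\qquad 0\le\mu_{r+1}-\mu_r=\frac{V_r}{1+\mu_r}\le2^rV_0. \tag{1}$$

Suppose the master's action has distribution $y$. Then a novice in stage $s$ ends with distribution
$$y'=Z_s\pi^s+(1-Z_s)y. \tag{2}$$
The founder has distribution $\pi^0$, so in stage $s$ the distribution $y$ is a mixture of $\pi^0,\dots,\pi^s$. At the end of stage $s$, the weight not on $\pi^s$ is at most
$$(1-3^{-s})^{9^s}\le e^{-3^s}\le2^{-2s-1}. \tag{3}$$

The novice has to keep deferring to the master even after his own action has survived many rounds. Raising $s$ slowly ensures that this is in his interest.

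**Proposition 1** *Let $N=1$. The above rule, whose apprenticeships grow without bound, has the following properties in every environment.*

*(i) Each individual ends at least as experienced as his master.*

*(ii) The expected payoff of each novice weakly increases in each round. So the rule is improving.*

*(iii) If $z_*>0$ and $t\geq 2$, then $\ell_t\le10\,(1+2\ln(1/z_*))/\log t$.*

**Proof.** Part (i). For $r\le s$, the ratio $\pi^r_i/\pi^s_i$ is a weakly decreasing function of $a_i$ on the support of $z$. Hence so is $y_i/\pi_i^s$. By (2), $y'_i/y_i$ is a weakly increasing function of $a_i$.

Part (ii). Let $\bar y$ be the master's expected payoff. Consider round $r+1$ of a novice in stage $s$, so that $r\le s-1$. Only those who imitate for the first time can change their action. The expected gain is therefore
$$\sum_iz_iw_i^r(1-w_i)(\bar y-a_i)=\frac{Z_r}{3}\big[(2-\mu_r)(\bar y-\mu_r)+V_r\big].$$
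It suffices to show that $\mu_r-\bar y\le V_r/2$. If $s=1$, this follows from $\bar y\ge\mu_0$. If $s\ge2$, then (i), (3) for stage $s-1$, and (1) give
$$\mu_r-\bar y\le\mu_{s-1}-\bar y\le2^{-2s+1}(\mu_{s-1}-\mu_0)\le2^{-s}V_0\le V_r/2 .$$

Part (iii). We have $Z_{r+1}/Z_r=(1+\mu_r)/3$, which increases in $r$. Thus $z_*(1+a^*)^s\le3^sZ_s\le(1+\mu_s)^s$. Using $z_*^{1/s}\ge1-\ln(1/z_*)/s$, we obtain $a^*-\mu_s\le2\ln(1/z_*)/s$.

Suppose that $s\ge1$ stages are complete once $t$ has finished. By (i) and (3), $\ell_t\le(1+2\ln(1/z_*))/s$. Moreover $t<9^{3s}$, so $s\ge(\log t)/10$. For $t<9$ the bound is trivial. ∎

## 4 More Role Models

Now let $N\ge2$ and let every apprenticeship last two rounds. No individual can run a long test on his own, so tests have to be spread over many lives.

Think of the experienced as occupying $N$ seats, with each novice taking the seat of the person who leaves. The seats are vacated cyclically. An *operation on seat $k$* involves $N$ consecutive novices. The one who will take seat $k$ behaves as described below. Each of the others adopts the action of the person he replaces. There are three operations.

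- *Copy $k'$ to $k$.* The novice observes seat $k'$ and uses Always Imitate.
- *Innovate.* The novice for seat 2 keeps his own action with probability $\varepsilon$. Otherwise he imitates seat 1.
- *Duel of $k$ against $k'$.* In each of his two rounds, the novice for seat $k$ observes seat $k$ with probability $p$ and seat $k'$ with probability $1-p$. He uses Always Imitate in the first round and PIR in the second.

Except in a duel, nobody switches in his second round.

Consider a duel in which seat $k$ holds action $i$ and seat $k'$ holds $j$, and put $\delta=a_i-a_j$. The action in seat $k$ survives with probability
$$q_1(\delta)=p+p(1-p)\delta ,$$
and otherwise it is replaced by $j$.

Any fixed sequence of operations is improving. To see this, assume inductively that each seat has an expected payoff of at least $\sum_iz_ia_i$. A novice starts with exactly this payoff, so his first round cannot lower it. The second round of a duel adds $p(1-p)E[\delta^2]\ge0$. Hence the novice also ends with at least $\sum_iz_ia_i$, which completes the induction.

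We now use spare seats to sharpen duels. Fix an integer $s\ge2$. A *contest of level 1* is a duel. A *contest of level $d+1$* of $k$ against $k'$ takes a spare seat $k''$ and repeats the following $2^s$ times:

> Copy $k'$ to $k''$. Hold $s$ contests of level $d$ of $k''$ against $k$. Copy $k''$ to $k$.

A contest of level $d$ needs $d-1$ spare seats and leaves the action in $k'$ unchanged. Let $q_d(\delta)$ be the probability that the action in $k$ survives it. In each repetition this action is displaced precisely when its rival survives $s$ contests in a row. Therefore
$$q_{d+1}(\delta)=h(q_d(-\delta)),\qquad\text{where } h(x)=(1-x^s)^{2^s}.$$
As $h(1/4)\ge1-2^{-s}>1/4$ and $h(1/2)<1/2$, we can choose $p\in(1/4,1/2)$ with $h(p)=p$. Then $q_d(0)=p$ at every level.

Let $\Lambda(x)=\ln(x/(1-x))$. For $x\in(0,1)$,
$$-\frac{d\Lambda(h(x))}{d\Lambda(x)}=\frac{2^sx^s}{1-h(x)}\cdot\frac{s(1-x)}{1-x^s}\ \ge\ \frac s4 .$$
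Indeed, $1-h(x)\le\min\{1,2^sx^s\}$. If $x\le3/4$, the first factor is at least 1 and the second is at least $s/4$. If $x>3/4$, the first is at least $(3/2)^s$ and the second is at least 1.

The derivative of $\Lambda(q_1(\delta))$ is at least $4p(1-p)\ge3/4$. So for $q=q_{N-1}$, the derivative of $\Lambda(q(\delta))$ is at least $\frac34(s/4)^{N-2}$. For $\delta\le0$ we have $q(\delta)<1/2$, so the derivative of $\ln q(\delta)$ is at least half as large. Consequently, for $\delta\in[0,1]$,
$$q(\delta)\ge p\quad\text{and}\quad q(-\delta)\le pe^{-\kappa\delta},\qquad\text{where }\kappa=\tfrac14(s/4)^{N-2}. \tag{4}$$

Seat 1 will hold the established action. Fix an integer $g$ with $1\le g\le s$. A *trial* starts with all seats holding the same action and proceeds as follows:

> Innovate. Hold $g$ contests of level $N-1$ of seat 2 against seat 1. Copy seat 2 to seat 1, and then copy seat 1 to all other seats.

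An established action $j$ is replaced by $i\neq j$ with probability $\varepsilon z_i\,q(a_i-a_j)^g$. By (4), it is replaced by a best action with probability at least $\varepsilon z_*p^g$ whenever it is not itself best. Replacements by worse actions cost at most $\varepsilon p^g\sup_{\delta\ge0}\delta e^{-g\kappa\delta}\le\varepsilon p^g/(g\kappa)$ in expectation. So if seat 1 has loss $L$ before the trial, its loss afterwards is at most
$$(1-\varepsilon z_*p^g)\,L+\varepsilon z_*p^g\cdot\frac1{z_*g\kappa}. \tag{5}$$
After $R$ trials its loss is at most
$$\exp(-\varepsilon Rz_*4^{-g})+\frac1{z_*g\kappa}. \tag{6}$$

It remains to count individuals. If a contest of level $d$ takes $T_d$ operations, then $T_{d+1}=2^s(sT_d+2)\le4^sT_d$. Hence a trial involves at most
$$N\big(s4^{s(N-2)}+N+1\big)\le2^{4sN} \tag{7}$$
individuals.

**Proposition 2** *For each $N\ge2$ there is an improving rule with two observations per novice such that, for all $t\ge2$ and all environments with $z_*>0$,*
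$$\ell_t\le\frac3{z_*}\left(\frac{56N}{\log t}\right)^{N-1}.$$

**Proof.** First copy seat 1 to all other seats. Then run stages $s=2,3,\dots$, where stage $s$ consists of $R=2^{3sN}$ trials with $g=s$ and $\varepsilon=2^{-sN}$. As shown above, this rule is improving.

In stage $s$ we have $g\kappa=(s/4)^{N-1}$ and $\varepsilon R4^{-g}\ge2^{sN}$. Also $2^{-sN}\le(4/s)^{N-1}$. Using $e^{-x}\le 1/x$ in (6), seat 1 ends stage $s$ with a loss of at most $2(4/s)^{N-1}/z_*$. By (5), this bound continues to hold after each trial of stage $s+1$.

Unless the innovator keeps his own action, everyone in a trial adopts the established action. Hence each individual in stage $s+1$ has a loss of at most $3(4/s)^{N-1}/z_*$.

By (7), stage $s$ has at most $2^{7sN}$ individuals. If $t$ belongs to stage $s+1$, then $t\le2^{7(s+1)N+1}\le2^{14sN}$, so $4/s\le56N/\log t$. If $t$ precedes stage 3, then $\log t\le56N$ and the bound is trivial. ∎

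## 5 Limits to Accumulation

We now show that no improving rule does better, up to constants. Fix such a rule and two actions $A$ and $B$. Let $z_A=z_B=1/2$. Let $A$ and $B$ yield payoffs in $\{0,1\}$, with means $1/2$ and $1/2+\Delta$ respectively, where $|\Delta|\le1/4$. All other actions yield 0. The same histories have positive probability for every such $\Delta$.

We first derive what it means to be improving here. When $\Delta=0$, a newcomer already has the highest possible expected payoff. So nobody ever uses a third action, at this or any other $\Delta$. Next consider an environment in which everyone enters with $B$, and $B$ is the only best action and yields both 0 and 1 with positive probability. It shows that a novice who uses $B$ and sees $B$ does not switch after payoffs in $\{0,1\}$. The same holds for $A$.

The probability that a novice uses $B$ weakly increases with each round if $\Delta>0$, and weakly decreases if $\Delta<0$. By continuity, it always equals $1/2$ when $\Delta=0$. So at $\Delta=0$, in any given round, using $A$ and seeing $B$ is exactly as likely as using $B$ and seeing $A$. If both events have probability zero, we may replace behavior in this round by Always Imitate. Otherwise the two flows must balance. In either case there is a number $f$, depending on the round, such that at $\Delta=0$ the novice imitates with probability $f$ in both kinds of disagreement.

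Now let $\Delta>0$. The probability of each pair of payoffs changes by a factor between $1-2\Delta$ and $1+2\Delta$. So the probability of imitating in either kind of disagreement differs from $f$ by at most $2\Delta\phi$, where $\phi=\min\{f,1-f\}$. We can therefore generate each round as follows.

- With probability $1-2\phi$ the round is *forced*. The novice imitates if $f>1/2$ and keeps his action otherwise.
- With probability $2\phi$ the round is *open*. A fair coin suggests whether to imitate. Independently, the round is marked *free* with probability $2\Delta$. If it is not free, the novice follows the coin. If it is free, he imitates with a suitable probability that depends on the two actions.

Who is observed, which rounds are open, the coins, the marks and the initial actions are all independent.

We will trace the action of individual $t$ back to the person who entered with it. The following notion captures the structure that arises.

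A *maze* is a finite sequence of layers of nodes, with a start node in the first layer. Each edge leads to a node in the next layer or out of the maze, in which case it is called an *exit*. Each node has one outgoing edge, except for at most one node per layer. Such a node is called a *fork* and has two edges, which do not lead to the same node. The *width* is the size of the largest layer.

Independent fair coins select one edge at each fork. A *route* follows the selected edges until it exits, and the *main route* is the one from the start node. A fork on the main route is *pivotal* if the route that leaves it along the other edge has no further node in common with the main route. Let $S$ be the number of pivotal forks.

Given who is observed and which rounds are open, the history up to $t$ defines a maze, which we call the *genealogy*. For each $\tau\le t$ and $0\le r\le m_\tau$ it has a layer consisting of individuals $\tau-N,\dots,\tau$ after $r$ rounds of the apprenticeship of $\tau$. The layers are ordered backwards in time, and the start node is individual $t$ at the end of his apprenticeship. An experienced individual points to his earlier self. The novice points to his earlier self if the round forces him to keep his action, and to the person he observed if it forces him to imitate. If the round is open, he is a fork between the two. When an individual has no earlier self, his edge is an exit, labelled with his initial action.

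We claim that
$$\Pr(t\text{ ends with }B)\le\tfrac12E\big[(1+2\Delta)^S\big]. \tag{8}$$

If $t$ ends with $B$, there is a path from the start node to an exit labelled $B$ that deviates from the coins only at free forks. Choose such a path whose set $D$ of deviations is as small as possible. At each fork in $D$, the route that follows the coin never meets the path again. Otherwise we could follow this route up to the meeting point and obtain a path with fewer deviations.

Now reverse the coins in $D$. The path becomes the main route. The abandoned routes are unchanged, as they avoid the path. So all forks in $D$ become pivotal.

This reversal preserves the probability of the coins, and the old coins and the path can be recovered from the new coins and $D$. For given coins and a given path, the probability that all forks in $D$ are free and that the exit is labelled $B$ is $\frac12(2\Delta)^{|D|}$. Summing over the new coins and over all sets $D$ of pivotal forks proves (8).

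For a nonnegative random variable $X$, let $\|X\|=\inf\{K>0:Ee^{X/K}\le2\}$. By convexity, $\|X+Y\|\le\|X\|+\|Y\|$. By Jensen's inequality, $Ee^{X/K}\le2^c$ with $c\ge1$ implies $\|X\|\le cK$. A bound on $\|X\|$ that holds conditional on other variables also holds unconditionally.

The distribution of $S$ does not depend on $\Delta$. Suppose that $\|S\|\le K$ with $K\ge1$, and take $\Delta=1/(4K)$. Then (8) is at most $\sqrt2/2<3/4$. Hence
$$\|S\|\le K\quad\text{implies}\quad\ell_t\ge\frac1{16K}\ \text{ for some }\Delta. \tag{9}$$

The following bound is proved in the appendix. An *exit layer* is a layer, other than the last, that contains an exit.

**Lemma 1** *Let $n,\nu\ge0$ be integers. Consider a maze of width at most $W$ with at most $2^n$ forks.*

*(i) $\|S\|\le4\cdot15^{W-1}\binom{n+W-1}{W-1}$.*

*(ii) If $W\ge2$ and there are at most $2^\nu$ exit layers, then $\|S\|\le145\,(\nu+1)\,15^{W-2}\binom{n+W-2}{W-2}$.*

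This leads to the main result.

**Proposition 3** *Let $t\ge2$.*

*(i) Under any improving rule with at most $m$ observations per novice, the maximal loss of individual $t$ is at least*
$$\left[64\,m\,15^{N-1}\binom{\lceil\log t\rceil+N-1}{N-1}\right]^{-1}.$$

*(ii) Let $L_t$ be the infimum of the maximal loss over these rules. If $m\ge2$ and $2\le N\le\log t$, then*
$$\frac1{64m}\left(\frac N{164\log t}\right)^{N-1}\le L_t\le\frac3\eta\left(\frac{56N}{\log t}\right)^{N-1}.$$
*For fixed $N\ge1$, $m\ge2$ and $\eta$, $L_t$ is of order $(\log t)^{-(N-1)}$.*

*(iii) If $N=1$, then under any improving rule the maximal loss is at least $1/(2320(\log t+2))$, however long the apprenticeships are.*

**Proof.** Part (i). Write $S=S_1+\dots+S_m$, where $S_r$ counts the pivotal forks that belong to the $r$-th round of some apprenticeship. Fix the genealogy and the coins of all other rounds.

Form a smaller maze with one layer for each $\tau=t,\dots,0$, consisting of individuals $\tau-N+1,\dots,\tau$. For $\tau\geq1$, all but individual $\tau$ point to themselves in the next layer. For individual $\tau$, follow his route back through his apprenticeship. It either exits or arrives at a node of the next layer, and it depends on at most one coin that has not been fixed. Make him a fork if it passes the fork of round $r$ and the two values of this coin do not lead to the same node.

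This maze has width $N$ and at most $t$ forks, and every fork counted by $S_r$ is pivotal in it. Lemma 1(i) with $n=\lceil\log t\rceil$ bounds $\|S_r\|$. The claim follows from the triangle inequality and (9).

Part (ii). We have $\lceil\log t\rceil+N-1\le2\log t$ and $N-1\ge N/2$. So the binomial coefficient is at most $(4e\log t/N)^{N-1}$, and $60e<164$. The upper bound is Proposition 2. For $N=1$, part (i) gives $L_t\ge1/(64m)$.

Part (iii). The genealogy has width 2 and fewer than $t$ exit layers. Apply Lemma 1(ii) with $\nu=\lceil\log t\rceil$, and then (9). ∎

Part (iii) shows that the rate in Proposition 1 is optimal. Part (ii) also tells us how large a society must be in order to learn quickly. For fixed $m$, if $N=o(\log t)$ then $L_t\ge t^{-o(1)}$. On the other hand, if $N=\lfloor(\log t)/112\rfloor\geq2$ then $L_t\le12\,t^{-1/112}/\eta$.

## 6 The Role of Innovation

How much of this performance is owed to novices who do not imitate? Consider the probability that novice $\tau$ keeps his initial action $i$ throughout his apprenticeship when all the experienced use an action $j\ne i$. Let $\varepsilon_\tau$ be its supremum over $i$, $j$ and all payoff distributions. We call $I_t=\sum_{\tau\le t}\varepsilon_\tau$ the *amount of innovation* up to $t$.

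**Proposition 4** *Fix $N\ge2$, $m\ge2$ and $\eta$, and consider improving rules with at most $m$ observations per novice. There are constants $c,C>0$ such that the following holds.*

*(i) The maximal loss of individual $t$ is at least $2^{-N-2-2^mI_t}$.*

*(ii) If $t,I\ge2$ and $I_t\le I$, then it is at least $c/(\log I\cdot(\log t)^{N-2})$.*

*(iii) If $t$ is sufficiently large and $(\log\log t)^3\le I\le t$, then there is a rule, depending on $t$ and $I$, with $I_t\le I$ and maximal loss at most $C/(\log I\cdot(\log t)^{N-2})$.*

**Proof.** In the construction of Section 5, let $J$ be the number of novices up to $t$ who are never forced to imitate. A round fails to force imitation with probability at most $2(1-f)$. The product of the numbers $1-f$ over the apprenticeship of $\tau$ is at most $\varepsilon_\tau$. So $J$ is a sum of independent indicators with $EJ\le2^mI_t$.

Part (i). Take $\Delta=1/4$. If the founders and these $J$ novices all enter with $A$, then $t$ ends with $A$. This event has probability $E\,2^{-N-J}\ge2^{-N-EJ}$.

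Part (ii). Let $\nu=\lceil\log(2^mI)\rceil$. Let $K$ be the bound in Lemma 1(ii) for $W=N$ and $n=\lceil\log t\rceil$. The smaller maze in the proof of Proposition 3 has at most $J$ exit layers. Cut it into at most $1+J/2^\nu$ pieces, each with at most $2^\nu$ exit layers. Inequality (10) in the appendix, together with $2^x-1\le x$ for $x\in[0,1]$, gives
$$Ee^{S_r/K}\le2E\,2^{J/2^\nu}\le2\exp(2^{-\nu}EJ)\le2e<2^3.$$
Hence $\|S\|\le3mK$, and (9) applies.

Part (iii). Use the trials of Section 4 with
$$s=\left\lfloor\frac{\log t}{14N}\right\rfloor,\quad I'=\min\{I,2^{4s}\},\quad g=\left\lceil\frac{\log I'}4\right\rceil,\quad R=2^{3sN},\quad\varepsilon=\frac{I'}R .$$
Copy seat 1 to all other seats, hold $R$ trials, and let all later novices use Always Imitate. By (7), the trials end before $t$. Apart from the innovators, everyone imitates in his first round, so $I_t=I'\le I$.

Since $4^g\le4\sqrt{I'}$, (6) bounds the maximal loss by $\exp(-\eta\sqrt{I'}/4)+1/(\eta g\kappa)$. For large $t$ we have $I'\ge(\log\log t)^3$, so the first term is below $(\log t)^{-(N-1)}$. In the second term, $g\geq\min\{(\log I)/4,s\}$ is at least a constant times $\log I$, and $\kappa$ is of order $(\log t)^{N-2}$. ∎

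So a society with a bounded amount of innovation does not learn the best action. Once there is a trickle of innovation, returns diminish sharply. Raising the amount from $(\log\log t)^3$ all the way to $t$ gains less than a factor of order $\log t$, which is what one more role model provides.

## 7 Conclusion

Improving imitation can sustain cumulative learning in a very small society. Novices need no memory and no knowledge of the environment, and none of them is ever asked to take a step that lowers his expected payoff. What they do need is a common calendar and an occasional newcomer who keeps his own action. With short apprenticeships, population size determines the exponent of the rate of learning, while innovation beyond a trickle enters only through a logarithm.

The requirement of being improving plays two parts. It is weak enough to permit the tests of Section 4, whereas Bayesian equilibrium rules out learning in the model of Drakopoulos et al. (2013). It is also strong enough to prevent actions from being used as a code. When two actions are equally good, an improving novice must treat them alike on average, and so each action can be traced to a single ancestor. This is the source of the exponent $N-1$.

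Our results have limits. The rule in Section 4 is a benchmark for what is feasible, and it requires considerable coordination. It is improving for each novice, but we do not claim that each individual ends up better than his predecessor. We have proved this stronger property only for the growing apprenticeships of Section 3. Whether it is compatible with complete learning when both $N$ and $m$ are bounded remains open. Finally, the lower bound relies on novices seeing one person at a time. Seeing several at once would allow conformist behavior, and the optimal rate in that case is also open.

## Appendix: Counting Pivotal Forks

We prove Lemma 1. Since $e^{1/3.5}<4/3$, the inequality $E(4/3)^X\le2^c$ with $c\ge1$ implies $\|X\|\le3.5c$. We use two ways of simplifying a maze. Neither increases the number of exit layers.

*Cutting.* Divide the layers into $M$ consecutive pieces, and treat edges that leave a piece as exits. A pivotal fork is also pivotal in its piece, when that piece is started where the main route enters it. The point of entry depends only on earlier coins. So if each piece satisfies $\|S\|\le K$ from every start node, then
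$$Ee^{S/K}\le2^M. \tag{10}$$

*Contracting.* Let $H$ be a set of forks, and fix the coins of all other forks. Keep only the layers with a fork in $H$. In these layers, keep only the nodes that can be reached from the start for some values of the coins in $H$. Extend each edge along the fixed coins until it reaches the next kept layer or exits. A fork whose two edges now lead to the same node becomes an ordinary node. Every pivotal fork in $H$ is pivotal in the contracted maze.

*Width one.* Here every fork has an exit. So the main route contains $r$ or more forks with probability at most $2^{-(r-1)}$. Hence $E(4/3)^S\le\sum_{r\ge1}(2/3)^r=2$, and $\|S\|\le4$.

*Reducing the width.* Fix $\nu$, which may be infinite. Let $K_W(n)$ be the smallest number, at least 1, that bounds $\|S\|$ for all mazes of width at most $W$ with at most $2^n$ forks and at most $2^\nu$ exit layers. We show that for $W\ge2$,
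$$K_W(n)\le15\sum_{j=0}^nK_{W-1}(j). \tag{11}$$

Each fork has a value of its coin for which the selected edges of its layer reach at most $W-1$ nodes. Otherwise the other nodes of the layer would lead to $W-1$ distinct nodes, and both edges of the fork would lead to the one remaining node. Choose such a value and call it *narrow*. Call the other value *wide*.

Number the forks $1,2,\dots$ in the order of their layers, and add a fictitious narrow coin with number 0. Let $k(c)$ be the number of wide coins between fork $c$ and the last narrow coin before it. For $0\le k\le n$ and $b\in\{0,1\}$, define
$$H=H_{k,b}=\{c:\ k(c)=k\ \text{ and }\ \lfloor c/(k+1)\rfloor\equiv b \bmod 2\}.$$

Reversing the coin of a fork $c\in H$ does not change $H$. Only the membership of forks $c'$ with $c<c'\le c+k+1$ could be affected. If $c'\le c+k$, then coin $c'-k-1$ is one of the $k$ wide coins before $c$, so $c'\notin H$ whatever the coin of $c$ shows. If $c'=c+k+1$, then $c'$ has the wrong parity.

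It follows that, conditional on $H$ and on the coins outside $H$, the coins in $H$ are independent and fair. It also follows that a narrow coin outside $H$ lies between any two consecutive members of $H$. So contracting yields a maze of width at most $W-1$ with at most $|H|$ forks. Let $S_H$ be the number of pivotal forks in $H$. Cutting the contracted maze into pieces with at most $2^{n-k}$ forks gives
$$E\exp\big(S_H/K_{W-1}(n-k)\big)\le E\,2^{\lceil|H|/2^{n-k}\rceil}.$$

Let $T$ count the occurrences, among the actual coins, of a narrow coin followed by $k$ wide ones. Then $|H|\le T+1$. Occurrences cannot overlap, so $E\binom Tr\le(2^{n-k-1})^r/r!$ for all $r$. Hence $Ex^T\le\exp((x-1)2^{n-k-1})$ for $x\ge1$. Take $x=2^{1/2^{n-k}}$, so that $x-1\le2^{k-n}$. Then
$$E\,2^{\lceil|H|/2^{n-k}\rceil}\le2Ex^T\le2e^{1/2}<4 .$$
Thus $\|S_H\|\le2K_{W-1}(n-k)$.

It remains to bound the number $U$ of forks with $k(c)>n$. A maximal run of $L>n$ wide coins contributes at most $L-n$ such forks. Summing over all collections of disjoint runs of length above $n$, we obtain
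$$E(4/3)^U\le\exp\Big(2^n\sum_{L>n}2^{-L}(4/3)^{L-n}\Big)=e^2<2^3 .$$
So $\|U\|\le11$. The triangle inequality gives $K_W(n)\le11+4\sum_{k=0}^nK_{W-1}(n-k)$, which implies (11).

Part (i) of the lemma follows by induction from (11) with $\nu=\infty$, starting from $K_1(n)\le4$ and using $\sum_{j=0}^n\binom{j+d}{d}=\binom{n+d+1}{d+1}$.

*Width two with few exits.* Part (ii) follows in the same way once we show that $K_2(n)\le145(\nu+1)$ for all $n$.

At most $2^{\nu+1}$ forks lie in exit layers or in the last layer. Conditional on all other coins, part (i) bounds the norm of the number of pivotal ones among them by $60(\nu+2)$.

To count the other pivotal forks, fix instead the coins in the exit layers and in the last layer. In the resulting maze no exit layer contains a fork, so at most one node can be reached directly after an exit layer. The exit layers divide the forks into at most $2^\nu+1$ blocks. Inside a block no route exits, so a narrow coin merges all routes. Hence a fork can be pivotal only if all later coins in its block are wide.

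For $0\le j\le\nu$, consider the forks that are followed by exactly $j$ further forks in their block. Any two of them are separated by an exit layer, so contracting to them yields width one. Each $j$ therefore contributes at most 4 to the norm.

The number of remaining pivotal forks is at most the sum over blocks of $\max\{L-\nu,0\}$, where $L$ is the number of consecutive wide coins at the end of the block. These terms are independent, and each satisfies
$$E(4/3)^{\max\{L-\nu,0\}}\le1+2^{-\nu}\sum_{r\ge1}(2/3)^r=1+2^{1-\nu}.$$
The product over the blocks is at most $e^4<2^6$, so these forks contribute at most 21 to the norm. Altogether,
$$K_2(n)\le60(\nu+2)+4(\nu+1)+21\le145(\nu+1).\qquad∎$$
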